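# The order of the best spectral bound for the Voronoï cells of $A_n$ and $D_n$

Claude

*Autonomous unpublished manuscript*

## Abstract

A measure on the boundary of a symmetric polytope gives a spectral lower bound for the measurable chromatic number of the associated distance graph. We study how large this bound can be for Voronoï cells of root lattices, when the measure ranges over all nonnegative Borel measures, discrete or not. For $A_n$, the best bound has order $2^n/\sqrt n$, although the measurable chromatic number is $2^n$. For $D_n$, it is $(1/2+O(1/\log n))\,2^n$. For the regular hexagon, it is exactly $25/7$. As a consequence, equilateral sets for the tropical norm on $\mathbb R^n$ have $O(2^n/\sqrt n)$ points, which is the size conjectured by Swanepoel up to a constant factor.

## 1 Introduction

Eigenvalue bounds for chromatic numbers go back to Hoffman [Hof70] and Lovász [Lov79], and were extended to distance graphs in [BDdOFV14]. For the Euclidean norm, symmetry dictates which measure on the unit sphere to use. For a polytope norm, the choice is an infinite-dimensional optimization problem. This article bounds its optimal value over all nonnegative measures when the polytope is the Voronoï cell of a classical root lattice.

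The cube $[-1,1]^n$ shows both sides of the problem. The nonnegative function
$$\prod_{j=1}^n(1+\cos t_j) \tag{1.1}$$
has constant term $1$, and its other frequencies lie on the boundary of the cube. Its value $2^n$ at the origin is therefore a spectral bound. Conversely, let $T$ be the $2$-periodic function equal to $1-|y|$ on $[-1,1]$. Then $T-1/2$ is positive definite, and $\prod_jT(x_j)$ vanishes on the boundary. These two facts certify that no measure gives more than $2^n$.

Hubert, Metzlaff, Moustrou and Riener [HMMR22, HMMR23] initiated the study of spectral bounds for polytope norms. They found (1.1), and for other Voronoï cells they optimized nonnegative measures on the weights in the boundary of the $\ell$-fold dilated cell. They obtained $25/7$ for the hexagon, about $6.108$ for the rhombic dodecahedron and about $10.02$ for the icositetrachoron. In their computations, no level $\ell$ improved on $\ell=2$. They left open whether the distance to $2^n$ comes from too few supporting points or from the method.

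Write $\sigma$ for the supremum of the spectral bound over all nonnegative measures on the boundary. We prove the following estimates, where $C$ is an absolute constant.

| Cell | Best spectral bound | Combinatorial bound [BBMP19] |
|---|---|---|
| $A_n$ (Theorem 4.2) | $\binom{n+1}{\lfloor (n+1)/2\rfloor}\le\sigma\le C\,2^n/\sqrt n$ | $2^n$ |
| $D_n$ (Theorem 4.5) | $2^{n-1}\le\sigma\le(1+C/\log n)\,2^{n-1}$ | $\frac34 2^n+n-1$ |
| hexagon (Theorem 4.6) | $\sigma=25/7$ | $4$ |

The lower estimates all come from level two. Thus level two is optimal up to a constant factor for $A_n$, asymptotically optimal for $D_n$, and optimal for the hexagon. For $A_n$, the method misses the measurable chromatic number by a factor of order exactly $\sqrt n$.

The norm of the $A_n$ cell is the tropical norm $\max_i x_i-\min_i x_i$. Swanepoel [Swa07] conjectured that its largest equilateral sets have $\binom{n+1}{\lfloor (n+1)/2\rfloor}$ points. The recent account [Ros26, Section 6] records this for $n\le3$, together with Petty's general upper bound $2^n$ [Pet71]. Our estimate gives the conjectured order of magnitude.

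The certificates are positive definite functions, as in Delsarte's method [Del73]. We borrow tent functions and periodization from work on Turán's extremal problem [AB01, KR03]. The main new ingredient is an auxiliary variable $\theta$. We construct a kernel with a corner at $\theta=0$ that dominates a kernel which is smooth in $\theta$. Integrating $n$-fold products over $\theta$ gives a factor $1/n$ for the first kernel and $1/\sqrt n$ for the second. Their quotient is the saving for $A_n$.

## 2 Spectral bounds and positive definite functions

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line. We write $\widehat\nu(t)=\int e^{-i\langle t,x\rangle}d\nu(x)$, and $|\nu|$ is the total mass of $\nu$. A function is **positive definite** if it is the Fourier transform of a finite nonnegative measure.

### 2.1 Admissible measures

Let $\mathcal P=-\mathcal P$ be a full-dimensional convex polytope in a Euclidean space. Join two points when their difference lies in $\partial\mathcal P$. For every centrally symmetric probability measure $\eta$ on $\partial\mathcal P$, the measurable chromatic number of this graph is at least $1-1/\inf\widehat\eta$. See [BDdOFV14] and [HMMR22, Equation (4.2)].

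**Definition 2.1.** A measure $\nu=\delta_0+\mu$ is **admissible** for $\mathcal P$ if $\mu$ is a finite, nonnegative, centrally symmetric Borel measure on $\partial\mathcal P$ and $\widehat\nu\ge0$. We set $\sigma(\mathcal P):=\sup|\nu|$, taken over admissible $\nu$.

For $r\geq 0$, the measure $\delta_0+r\eta$ is admissible exactly when $r\le-1/\inf\widehat\eta$. Hence $\sigma(\mathcal P)$ is the supremum of the spectral bounds above. It is invariant under scaling. For a Voronoï cell, it is at least each of the values $1-1/F(\ell)$ of [HMMR22, Section 4.3].

### 2.2 Measures of level two

We work with the doubled Voronoï cells
$$\mathcal A_n:=\Big\{x\in\mathbb R^{n+1}\ \Big|\ \sum_i x_i=0,\ \max_i x_i-\min_i x_i\le2\Big\},$$
$$\mathcal D_n:=\{x\in\mathbb R^n\mid |x_i|+|x_j|\le2\text{ for } i\ne j\}.$$
The second belongs to the coroot lattice of both $B_n$ and $D_n$.

**Proposition 2.2.** The following statements hold.

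1. If $Y$ is finite and $y-y'\in\partial\mathcal P$ for all distinct $y,y'\in Y$, then $|Y|\le\sigma(\mathcal P)$.
2. We have $\sigma(\mathcal A_n)\ge\binom{n+1}{\lfloor (n+1)/2\rfloor}$.
3. We have $\sigma(\mathcal D_n)\ge2^{n-1}$.

*Proof.* 1. The measure $|Y|^{-1}\sum_{y,y'\in Y}\delta_{y-y'}$ is admissible and has mass $|Y|$.

2. As in [Swa07], take the $0/1$ vectors with $\lfloor (n+1)/2\rfloor$ ones, translated into the hyperplane $\sum x_i=0$.

3. The function $\frac12\prod_j(1+\cos t_j)+\frac12\prod_j(1-\cos t_j)$ is nonnegative. It has nonnegative coefficients and constant term $1$. Its other frequencies are vectors in $\{0,\pm1\}^n$ with at least two nonzero entries, and these lie on $\partial\mathcal D_n$. □

### 2.3 Domination

**Lemma 2.3.** Let $L$ be a multilinear form that is nonnegative whenever all its arguments lie in a convex cone $\mathcal K$. If $T+B$ and $T-B$ lie in $\mathcal K$, then $L(B,\dots,B)\le L(T,\dots,T)$.

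*Proof.* Write $T=U+W$ and $B=U-W$ with $U,W\in\mathcal K$, and expand. The difference is twice the sum of the terms with an odd number of arguments $W$. □

## 3 Kernels with an auxiliary variable

### 3.1 Tent functions

For $r\ge0$, let $h_r(y):=\max(r-|y|,0)$, so that $\widehat h_r(t)=4\sin^2(rt/2)/t^2$. For a compactly supported function $u$, put
$$u^+(y):=\sum_{k\in\mathbb Z}u(y-k),\qquad u^-(y):=\sum_{k\in\mathbb Z}(-1)^ku(y-k).$$
By Poisson summation, the Fourier coefficients of $u^+$ and $u^-$ are the values of $\widehat u$ on $2\pi\mathbb Z$ and on $\pi+2\pi\mathbb Z$. All Fourier series below converge absolutely.

Fix $\delta:=10^{-7}$. For $0\le\varepsilon\le1/8$, define
$$\varphi_0:=h_{1-\varepsilon}+h_\varepsilon,\qquad \varphi:=\varphi_0-\delta h_{1/2},\qquad \lambda:=h_{\varepsilon/4},\qquad \gamma(\theta):=\frac{1+\cos\theta}2 .$$
The function $\varphi$ is even, $2$-Lipschitz and supported in $[-1+\varepsilon,1-\varepsilon]$. It satisfies $0\le\lambda\le\varphi$. The inequality $\sin^2(\alpha+\beta)\le2\sin^2\alpha+2\sin^2\beta$ gives
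$$\widehat\varphi_0(t)\ge 2\sin^2(t/2)/t^2. \tag{3.1}$$
With $d(y):=\operatorname{dist}(y,\mathbb Z)$, direct evaluation gives
$$\varphi_0^+=1-2\min(d,\varepsilon),\qquad \varphi^+=1-\frac\delta2+\delta d-2\min(d,\varepsilon)\ge0.7. \tag{3.2}$$

Let $\mathcal C$ be the cone of functions of $(\theta,y)\in\mathbb R^2$ that agree on the **strip** $|y|\le3+\varepsilon$ with a positive definite function on $\mathbb R^2$. Requiring agreement only on the strip leaves room for perturbations.

**Lemma 3.1.** Let $E$ be a linear combination of functions $e^{im\theta}h_r(y-k)$ with $m\in\{0,\pm1\}$, $0\le r\le1$ and $|k|\le3$. Assume that $E(-\theta,-y)=\overline{E(\theta,y)}$, and that the absolute values of the coefficients sum to at most $10^{-5}$. For $\zeta\in\mathbb C$, put
$$\Phi_\zeta(y):=\varphi_0(y)+\zeta\varphi_0(y-2)+\bar\zeta\varphi_0(y+2).$$
If $|\zeta|\le2/3$, then $\gamma\Phi_\zeta+E\in\mathcal C$.

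*Proof.* Let $Z$ be the set of odd multiples of $\pi/8$. For a combination $u$ of tents supported in $[-4,4]$, we have
$$\frac18\sum_{t\in Z}\widehat u(t)e^{ity}=\sum_{k\in\mathbb Z}(-1)^ku(y-8k), \tag{3.3}$$
and this equals $u(y)$ for $|y|\le4$. Write $\zeta=p+iq$ and set
$$w(t):=(1+2p\cos2t)(1+2q\sin2t)=1+\zeta e^{-2it}+\bar\zeta e^{2it}+2pq\sin4t .$$
The last term produces translates of $\varphi_0$ centred at odd multiples of $4$, which vanish on the strip. Hence $\Phi_\zeta(y)=\frac18\sum_{t\in Z}w(t)\widehat\varphi_0(t)e^{ity}$ there.

On $Z$, we have $w\ge(1-2\sqrt2/3)^2>1/400$ and $\sin^2(t/2)>1/30$. The three Fourier coefficients of $\gamma$ are at least $1/4$. By (3.1), the coefficient of $\frac18e^{i(m\theta+ty)}$ in this expansion of $\gamma\Phi_\zeta$ is at least $1/(24000\,t^2)$, for $m\in\{0,\pm1\}$ and $t\in Z$.

Expand $E$ by (3.3). Its corresponding coefficient is real and has absolute value at most $4\cdot10^{-5}/t^2$. So all coefficients of the sum are nonnegative. □

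### 3.2 The kernels

Define
$$\begin{aligned}
M(\theta,y)&:=\gamma\varphi(y)+\delta^2\big[-|\sin\theta|\lambda(y)+(|\sin\theta|+\sin\theta)\lambda(y-1)+(|\sin\theta|-\sin\theta)\lambda(y+1)\big],\\
Q(y)&:=\varphi(y-2)+\delta\lambda(y-3),\\
R(\theta,y)&:=\delta^2\big[(1-|\sin\theta|)\lambda(y-2)+|\sin\theta|\lambda(y-3)\big],\\
T_\zeta(\theta,y)&:=M(\theta,y)+R(\theta,y)+R(\theta,-y)+\gamma\big[\zeta Q(y)+\bar\zeta Q(-y)\big].
\end{aligned}$$
The main part is $M$, whose support moves with the sign of $\theta$. The functions $Q$ and $R$ vanish for $y\le1+\varepsilon$. We call them and their mirror images the **outer terms**. Finally, set
$$T:=T_{3/5},\qquad B:=T-\tfrac12\gamma\varphi^-+\delta^2|\sin\theta|\lambda^- .$$

**Proposition 3.2.** The following statements hold.

1. For $|\zeta|\le2/3$, we have $T_\zeta\in\mathcal C$.
2. We have $T\pm B\in\mathcal C$.
3. On the strip,
$$B=\gamma\big[\tfrac12\varphi^+(y)-\tfrac25\varphi(|y|-2)+\tfrac35\delta\lambda(|y|-3)\big]+\delta^2\lambda(|y|-2)+\delta^2\sin\theta\,[\lambda(y-1)-\lambda(y+1)]. \tag{3.4}$$
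4. For $|\theta|\le1$, the functions $M,Q,R$ are nonnegative, $B$ is nonnegative on the strip, and $R\le3\delta\cdot\frac35\gamma Q$. The support of $M(\theta,\cdot)$ lies in an interval of length $2-3\varepsilon/4$.

*Proof.* We compute on the strip, where $\lambda^-$ reduces to its seven terms with $|k|\le3$.

1. Collecting the terms with $|\sin\theta|$ gives
$$T_\zeta=\gamma\Phi_\zeta+\delta^2(1-|\sin\theta|)\lambda^-+E_\zeta,$$
where
$$\begin{aligned}E_\zeta={}&\delta\gamma\big[\zeta\lambda(y-3)+\bar\zeta\lambda(y+3)-h_{1/2}(y)-\zeta h_{1/2}(y-2)-\bar\zeta h_{1/2}(y+2)\big]\\&+\delta^2\big[\lambda(y-2)+\lambda(y+2)+\sin\theta\,(\lambda(y-1)-\lambda(y+1))-\lambda^-(y)\big].\end{aligned}$$
The coefficient sum of $E_\zeta$ is at most $5\delta+11\delta^2\le6\delta$, so Lemma 3.1 applies. The middle term is positive definite, because $\lambda^-$ is positive definite and
$$1-|\sin\theta|=1-\frac2\pi+\frac4\pi\sum_{k\ge1}\frac{\cos2k\theta}{4k^2-1}.$$

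2. We have
$$T-B=(\tfrac12\gamma\varphi^--\delta^2\lambda^-)+\delta^2(1-|\sin\theta|)\lambda^- .$$
At odd multiples of $\pi$, we have $\widehat\varphi(t)\ge1/t^2$ by (3.1), and $\widehat\lambda(t)\le4/t^2$. Thus the first bracket is positive definite, and $T-B\in\mathcal C$.

Next, $\Phi_{3/5}=\frac25\varphi_0+\frac3{10}(\varphi_0^++\varphi_0^-)$. This gives
$$T+B=\gamma\big[\tfrac35\varphi_0^++\tfrac1{10}\varphi_0^-+\tfrac\delta2h_{1/2}^-\big]+\delta^2(1-|\sin\theta|)\lambda^-+\tfrac45\big[\gamma\varphi_0+\tfrac54(2E_{3/5}+\delta^2\lambda^-)\big].$$
The first two summands are positive definite. The third lies in $\mathcal C$ by Lemma 3.1 with $\zeta=0$, since its perturbation has coefficient sum at most $16\delta$.

3. The terms with $|\sin\theta|$ cancel in $B$. The formula then follows from $\frac12(\varphi^++\varphi^-)(y)=\varphi(y)+\varphi(|y|-2)$.

4. Use $\gamma\ge3/4$ and $\lambda\le\varphi$. These give $M\ge0$ and $R\le\delta Q\le3\delta\cdot\frac35\gamma Q$. Since $\varphi(|y|-2)\le\varphi^+(y)$, formula (3.4) gives $B\ge\gamma\varphi^+/10-\delta^2>0$. For $\theta\ge0$, the support of $M(\theta,\cdot)$ lies in $[-1+\varepsilon,1+\varepsilon/4]$. For $\theta\le0$, it lies in the mirror interval. □

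### 3.3 Smoothing and the choice of scale

Now let $\varepsilon>0$. The function $\omega:=\lambda/\int\lambda$ is a positive definite probability density on $[-\varepsilon/4,\varepsilon/4]$. A tilde denotes convolution with $\omega$ in the variable $y$.

If $u\in\mathcal C$, then $\tilde u$ agrees with a positive definite function for $|y|\le3+\varepsilon/2$. If $u$ is $2$-Lipschitz in $y$, then $|\tilde u-u|\le\varepsilon/2$ and $|\partial_y^2\tilde u|\le16/\varepsilon$. Put
$$a:=\tilde\varphi(0)=\tilde\varphi^+(0)\in[0.9,1],\qquad b_\varepsilon:=\tilde\varphi^+/a .$$

**Lemma 3.3.** For $|\theta|\le1$ and $|s|\le2$, we have $0\le\tilde M(\theta,s)\le a-c(\varepsilon|\theta|+s^2)$.

*Proof.* Nonnegativity follows from Proposition 3.2. For $|s|\ge1/2$, we have $\tilde M\le\varphi(15/32)+\delta^2\le0.54$, which suffices.

For $|s|\le1/2$, we have
$$\tilde M(\theta,s)\le\tilde\varphi(s)-\delta^2|\sin\theta|\tilde\lambda(s).$$
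The right side is even in $s$, so let $s\ge0$. The function $-\varphi'$ is nonnegative on $(0,\infty)$ and at least $1/2$ on $(0,3/4)$. Also $\omega(s-y)\ge\omega(s+y)$ for $y\ge0$. Therefore
$$-\tilde\varphi'(s)=\int_0^\infty-\varphi'(y)\,[\omega(s-y)-\omega(s+y)]\,dy\ge\frac12\int_{-s}^s\omega\ge\frac12\min(4s/\varepsilon,1).$$
Hence $a-\tilde\varphi(s)\ge c\min(s^2/\varepsilon,s)$. For $s\ge\varepsilon/8$, this is at least $c(\varepsilon+s^2)$. For $s\le\varepsilon/8$, combine it with $\tilde\lambda(s)\ge c\varepsilon$. □

The function $b_\varepsilon$ equals $1$ at the integers but drops below $1$ near them. A product of many values of $b_\varepsilon$ can therefore be exponentially small. The term $\delta d$ in (3.2) compensates for this at a suitable scale. Let $\varepsilon_k:=\delta2^{-k}/6$.

**Lemma 3.4.** For every $N$ and every $y\in\mathbb R^N$,
$$\sum_{k\ge1}2^{-5k}\prod_{j=1}^Nb_{\varepsilon_k}(y_j)\ge c .$$

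*Proof.* By (3.2), we have $\tilde\varphi^+-a\ge\delta d-3\varepsilon$. Since $\tilde\varphi^+$ is even and $1$-periodic, the bound on its second derivative also gives $\tilde\varphi^+-a\ge-8d^2/\varepsilon$. As $b_\varepsilon\ge0.7$, there are absolute constants $c_0,C_0>0$ with
$$\log b_{\varepsilon_k}\ge\begin{cases}c_0\,d&\text{if }d>2^{-k},\\-C_02^kd^2&\text{if }d\le2^{-k}.\end{cases}$$
Fix $\kappa\in(0,1/2)$ so small that $C_0\sum_{i\ge1}2^{1-i}(2^{\kappa i}-1)\le c_0/2$.

Write $d_j:=d(y_j)$ and $S_k:=1+\sum_{j:\,d_j>2^{-k}}d_j$. This sequence is nondecreasing and bounded, with $S_1=1$. Choose $k\ge1$ maximizing $2^{-\kappa k}S_k$. Then
$$S_k\ge2^{\kappa(k-1)},\qquad S_{k+i}-S_k\le(2^{\kappa i}-1)S_k\quad(i\ge1).$$
The indices with $2^{-k-i}<d_j\le2^{-k-i+1}$ contribute at most $2^{1-i}(S_{k+i}-S_k)$ to $\sum_j 2^kd_j^2$. Consequently,
$$\sum_j\log b_{\varepsilon_k}(y_j)\ge c_0(S_k-1)-\frac{c_0}2S_k\ge\frac{c_0}2\,2^{\kappa(k-1)}-c_0 .$$
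The right side is at least $5k\log2-C$. So the $k$-th summand alone is at least $c$. □

## 4 Limits of the spectral bound for Voronoï cells

### 4.1 The cell of $A_n$

Let $N:=n+1$. For $x\in\mathcal A_n$, put $m(x):=(\max_ix_i+\min_ix_i)/2$. Then $|m(x)|\le1$, $|x_j|\le2$ and $|x_j-m(x)|\le1$.

**Proposition 4.1.** If $\nu$ is admissible for $\mathcal A_n$ and $0<\varepsilon\le1/8$, then
$$\int\prod_{j=1}^Nb_\varepsilon(x_j-m(x))\,d\nu(x)\le C\varepsilon^{-4}\frac{2^N}{\sqrt N}.$$

*Proof.* Define the multilinear form
$$L(u_1,\dots,u_N):=\iiint h_1(\theta)\,h_{1+\varepsilon/2}(s)\prod_{j=1}^N\tilde u_j(\theta,x_j-s)\;d\theta\,ds\,d\nu(x),$$
and abbreviate $L[u]:=L(u,\dots,u)$. Only arguments with $|\theta|\le1$ and $|x_j-s|\le3+\varepsilon/2$ occur.

If $u_j\in\mathcal C$, then $\tilde u_j(\theta,y)=\int e^{i(v\theta+ty)}d\rho_j(v,t)$ on this range, with $\rho_j$ finite and nonnegative. By Fubini's theorem,
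$$L(u_1,\dots,u_N)=\int\widehat h_1\Big(\sum_jv_j\Big)\,\widehat h_{1+\varepsilon/2}\Big(\sum_jt_j\Big)\,\widehat\nu(t)\prod_jd\rho_j(v_j,t_j)\ge0 .$$
Here $\widehat\nu(t)$ depends only on the projection of $t\in\mathbb R^N$ to the hyperplane of $\mathcal A_n$. Lemma 2.3 and Proposition 3.2 now give
$$L[B]\le L[T]. \tag{4.1}$$

*Removing the outer terms.* Expand the product in $L[T_\zeta]$. A point of $\mathcal A_n$ cannot satisfy both $x_i-s>1$ and $x_j-s<-1$, so no mixed monomial in $\zeta$ and $\bar\zeta$ survives. Hence
$$L[T_\zeta]=g_0+\sum_{k=1}^N(g_k\zeta^k+g_{-k}\bar\zeta^k).$$
This is nonnegative on the circle $|\zeta|=2/3$. The Fourier coefficients of a nonnegative function are bounded by its mean, so $|g_{\pm k}|\le(3/2)^kg_0$. Therefore
$$L[T]\le g_0\Big(1+2\sum_{k\ge1}(9/10)^k\Big)=19\,L[T_0].$$
By Proposition 3.2, we have $M\geq0$ and $0\le T_0-M\le3\delta\,(T-M)$ for $|\theta|\le1$. Since $\nu\ge0$, expanding around $M$ gives $L[T_0]\le L[M]+3\delta L[T]$. Combining the two estimates,
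$$L[T]\le20\,L[M]. \tag{4.2}$$

*The main part.* For $|\theta|\le1$, the support of $\tilde M(\theta,\cdot)$ lies in an interval of length $2-\varepsilon/4$. Every point of $\partial\mathcal A_n$ has two coordinates that differ by $2$. Thus only $\delta_0$ contributes to $L[M]$. By Lemma 3.3,
$$L[M]\le2a^N\iint e^{-cN(\varepsilon|\theta|+s^2)}\,d\theta\,ds\le C\,a^N\varepsilon^{-1}N^{-3/2}. \tag{4.3}$$

*The smooth kernel.* For $|\theta|\le1$ and $|y|\le1+\varepsilon/2$, formula (3.4) gives
$$\tilde B(\theta,y)=\tfrac12\gamma\tilde\varphi^+(y)+\delta^2\sin\theta\,[\tilde\lambda(y-1)-\tilde\lambda(y+1)]\ge\tfrac14 .$$
On this rectangle, the second derivatives of $\log\tilde B$ are bounded by $C/\varepsilon$.

Fix $x\in\mathcal A_n$ and put $P(\theta,r):=\prod_j\tilde B(\theta,x_j-m(x)-r)$. On the square $|\theta|,|r|\le\varepsilon/(4\sqrt N)$, Taylor's formula gives
$$P(\theta,r)\,P(-\theta,-r)\ge P(0,0)^2\,e^{-CN(\theta^2+r^2)/\varepsilon}\ge c\,P(0,0)^2,$$
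because the linear terms cancel. Hence $P(\theta,r)+P(-\theta,-r)\ge c\,P(0,0)$.

The square has area $\varepsilon^2/(4N)$, and $h_1(\theta)h_{1+\varepsilon/2}(m(x)+r)\ge\varepsilon/8$ on it. The integrand of $L[B]$ is nonnegative everywhere, so we may discard the rest of the domain. This yields
$$L[B]\ge c\,\frac{\varepsilon^3}N\Big(\frac a2\Big)^N\int\prod_jb_\varepsilon(x_j-m(x))\,d\nu(x). \tag{4.4}$$
The statement follows from (4.1)–(4.4). □

**Theorem 4.2.** There is an absolute constant $C$ such that, for all $n\ge2$,
$$\binom{n+1}{\lfloor (n+1)/2\rfloor}\le\sigma(\mathcal A_n)\le C\,\frac{2^n}{\sqrt n}.$$
In particular, $\sigma(\mathcal A_n)$ has order $2^n/\sqrt n$.

*Proof.* The lower bound is Proposition 2.2. For admissible $\nu$, apply Lemma 3.4 to $y_j=x_j-m(x)$ and integrate. Proposition 4.1 gives
$$c\,|\nu|\le C\,\frac{2^N}{\sqrt N}\sum_{k\ge1}2^{-5k}\varepsilon_k^{-4},$$
and the series converges. □

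**Corollary 4.3.** The largest equilateral sets in $\mathbb R^{n+1}/\mathbb R(1,\dots,1)$ for the norm $\max_ix_i-\min_ix_i$ have order $2^n/\sqrt n$ points.

*Proof.* Scale the common distance to $2$. The upper bound follows from Proposition 2.2 and Theorem 4.2, and Swanepoel's set gives the lower bound. □

### 4.2 The cell of $D_n$

Every point of $\mathcal D_n$ lies in $[-2,2]^n$ and has at most one coordinate outside $[-1,1]$. Every boundary point has a coordinate of absolute value at least $1$.

Let $\mathcal C_1$ be the cone of functions on $[-2,2]$ with a positive definite extension to $\mathbb R$. For admissible $\nu$, the form $\int\prod_ju_j(x_j)\,d\nu$ is nonnegative on $\mathcal C_1$. Write $u^{\otimes n}(x):=\prod_ju(x_j)$, and put
$$X(x):=\sum_jd(x_j),\qquad e(x):=\max(\|x\|_\infty-1,\,0).$$

**Lemma 4.4.** If $\nu$ is admissible for $\mathcal D_n$, then
$$\int(1+X)\,d\nu\le C\,2^n\qquad\text{and}\qquad\int e\,d\nu\le C\,2^n/n .$$

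*Proof.* Use the kernels of Section 3.2 with $\varepsilon=0$ and $\theta=0$. For real $\zeta$, they reduce to
$$T_\zeta(y)=\varphi(y)+\zeta\varphi(|y|-2),\qquad B(y)=\tfrac12\varphi^+(y)-\tfrac25\varphi(|y|-2).$$
On $\mathcal D_n$, we have $T^{\otimes n}+T_{-3/5}^{\otimes n}=2\varphi^{\otimes n}$, and the right side vanishes on the boundary. Since $T_{-3/5}\in\mathcal C_1$,
$$\int T^{\otimes n}d\nu\le2\varphi(0)^n .$$
By Lemma 2.3, the same bound holds for $B$ and for $U:=(T+B)/2$ in place of $T$.

We have $B=\varphi^+/2$ on $[-1,1]$ and $B\ge\varphi^+/10$ on $[-2,2]$. Also $\varphi^+\ge\varphi(0)(1+\delta d)$. Thus $B^{\otimes n}\ge\frac15(\varphi(0)/2)^n(1+\delta X)$ on $\mathcal D_n$, which proves the first inequality.

The function $U$ is Lipschitz and bounded away from zero on $[-2,2]$, with $U(0)=\frac34\varphi(0)$. Hence $U(y)\ge\frac34\varphi(0)\exp(-C|y|)$, and
$$\int \exp(-C\|x\|_1)\,d\nu\le2\,(4/3)^n .$$
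For a sufficiently small absolute constant $c_1>0$, the set $\{\|x\|_1\le c_1n+2\}$ therefore has measure at most $C(3/2)^n$.

If $e(x)>0$, all coordinates except one satisfy $|x_i|\le1-e(x)$, and so $d(x_i)\ge e(x)|x_i|$. Thus $X(x)\ge e(x)(\|x\|_1-2)$. Since $e\le1$, we obtain
$$\int e\,d\nu\le C(3/2)^n+\frac1{c_1n}\int X\,d\nu\le C\,2^n/n .\qquad\square$$

**Theorem 4.5.** There is an absolute constant $C$ such that, for all $n\ge3$,
$$2^{n-1}\le\sigma(\mathcal D_n)\le\Big(1+\frac C{\log n}\Big)2^{n-1}.$$

*Proof.* The lower bound is Proposition 2.2. Let $\nu$ be admissible. By Lemma 4.4, we may assume $n\ge2^8$.

For $0<\varepsilon\le1/8$, let $\psi:=\tilde\varphi_0$. This function is nonnegative, positive definite, $2$-Lipschitz and supported in $|y|\le1-3\varepsilon/4$, with $0.9\le\psi(0)\le1$. On $[-2,2]$, define
$$G(y):=\psi(y)-\tfrac12\psi^-(y)=\tfrac12\psi^+(y)-\psi(|y|-2).$$
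The functions
$$\psi-G=\tfrac12\psi^-\qquad\text{and}\qquad\psi+G=\tfrac12\psi^++\sum_{k\in\mathbb Z}(-1)^k\psi(\cdot-2k)$$
lie in $\mathcal C_1$ by Poisson summation. Apply Lemma 2.3 with the constant function $1$ in the $j$-th coordinate. With $\beta:=2G/\psi(0)$, this gives
$$\int\prod_{i\ne j}\beta(x_i)\,d\nu\le\frac{2^{n-1}}{\psi(0)^{n-1}}\int\prod_{i\ne j}\psi(x_i)\,d\nu . \tag{4.5}$$

*The left side.* Since $0\le\psi(|y|-2)\le\psi^+(y)\le\psi^+(0)=\psi(0)$, we have $|\beta|\le1$. By (3.2) and the smoothing estimates,
$$1-\beta(y)\le C\min(d(y)^2/\varepsilon,\ \varepsilon)+C\max(|y|-1,0).$$
Numbers $\beta_i\in[-1,1]$ satisfy $\prod\beta_i\ge1-\sum(1-\beta_i)$, by induction. So the left side of (4.5) is at least
$$|\nu|-C\int\sum_i\min(d(x_i)^2/\varepsilon,\ \varepsilon)\,d\nu-C\int e\,d\nu .$$

*The right side.* Let $H$ be the convolution of $\omega$ with $y\mapsto h_{1-\varepsilon/4}(|y|-2)$. Then $H\ge0$ vanishes on $[-1,1]$, and $H(y)\ge\varepsilon/4$ for $1+3\varepsilon/4\le|y|\le2$. Lemma 3.1 with $\zeta=0$ shows that $\psi-\delta H\in\mathcal C_1$. Terms with two factors $H$ vanish on $\mathcal D_n$, so
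$$0\le\int(\psi-\delta H)^{\otimes n}d\nu=\psi(0)^n-\delta\sum_j\int H(x_j)\prod_{i\ne j}\psi(x_i)\,d\nu .$$
If $x\in\partial\mathcal D_n$ and $\prod_{i\ne j}\psi(x_i)\ne0$, then $|x_j|\ge1+3\varepsilon/4$. The average over $j$ of the right side of (4.5) is therefore at most $2^{n-1}(1+4/(\delta\varepsilon n))$.

Together with Lemma 4.4, these estimates give
$$|\nu|\le2^{n-1}+\frac{C\,2^n}{\varepsilon n}+C\int\sum_i\min(d(x_i)^2/\varepsilon,\ \varepsilon)\,d\nu .$$
Average over $\varepsilon=2^{-k}$ with $3\le k\le\frac12\log_2n$. Since $\sum_k\min(2^kd^2,2^{-k})\le4d$, we obtain
$$|\nu|\le2^{n-1}+\frac{C\,2^n}{\sqrt n}+\frac C{\log n}\int X\,d\nu .$$
Lemma 4.4 completes the proof. □

### 4.3 Example: The regular hexagon

In the plane, two generalized cosines form an exact certificate.

**Theorem 4.6.** We have $\sigma(\mathcal A_2)=25/7$.

*Proof.* The lower bound is [HMMR22, Lemma 4.10]. In our notation, let $g:=\sum_v\delta_v-\delta_0$, where $v$ runs over the six vertices of $\frac12\mathcal A_2$. Then $g*g/7$ is admissible and has mass $25/7$.

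For the upper bound, let $t\in\mathbb R^3$ have coordinate sum zero, and put
$$f_t(x):=\frac16\sum_{\pi\in\mathfrak S_3}\cos\langle\pi t,x\rangle .$$
Up to a permutation and a multiple of $(1,1,1)$, a boundary point is $(1,u,-1)$ with $|u|\le1$. At this point,
$$f_t=\frac13\sum_{j=1}^3\cos(t_k-t_l)\cos(ut_j),\qquad\text{where }\{j,k,l\}=\{1,2,3\}.$$

Let $\tau:=\arccos(-1/4)$ and
$$f:=\tfrac49f_{(0,\tau,-\tau)}+\tfrac59f_{(2\pi/3,-\pi/3,-\pi/3)}.$$
This function is positive definite with $f(0)=1$. With $z:=\cos(\pi u/3)\in[1/2,1]$, its boundary values are
$$f=-\frac7{18}-\frac2{27}\,J(z),\qquad J(z):=\cos(\tau u)+\frac14-5\Big(z-\frac12\Big)^2 .$$
We have $J(1/2)=J(1)=0$. To prove $J\ge0$, it suffices to show that $J$ is concave.

Write $z=\cos\alpha$ with $0<\alpha\le\pi/3$, and let $k:=3\tau/\pi\in(1,2)$. Then $\cos(\tau u)=\cos k\alpha$, and
$$\frac{d^2}{dz^2}\cos k\alpha=\frac{k(k^2-1)}{\sin^3\alpha}\int_0^\alpha\sin ks\,\sin s\,ds .$$
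For $0\le s\le\pi/3$, we have $\sin ks\le k\sin s\le2k\sin s\cos s$. So the second derivative is at most $\frac23k^2(k^2-1)\le8$, and $J''\le-2$.

Hence $f\le-7/18$ on the whole boundary. Every admissible $\nu$ satisfies
$$0\le\int f\,d\nu\le1-\frac7{18}(|\nu|-1),$$
which gives $|\nu|\le25/7$. □

In the notation of [HMMR22], it follows that $F(\ell)\le-7/18$ at every level for $A_2$, with equality for all even $\ell$. The stabilization observed there for the hexagon thus persists at all even levels.

## 5 Conclusion

For the hexagon, and for $A_n$ and $D_n$ in large dimension, the gap between the spectral bound and $2^n$ cannot be closed by finer weight lattices, higher relaxation orders or non-discrete nonnegative measures. For $A_n$, the best bound exceeds the size of a clique by at most a constant factor. For $D_n$, it is asymptotically two thirds of the combinatorial bound of [BBMP19].

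The constants in Theorems 4.2 and 4.5 are very large, so these theorems do not determine the values for the rhombic dodecahedron or the icositetrachoron. The proofs also use the nonnegativity of the measure, which is imposed in the max–min problem of [HMMR22]. They make no claim about signed measures.

**Question.** Does $\sigma(\mathcal A_n)\big/\binom{n+1}{\lfloor (n+1)/2\rfloor}$ tend to $1$? A positive answer would give Swanepoel's conjecture asymptotically.
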